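# How Much Hierarchy Does Learning Need? Rates of Learning for Automata under Right-or-Wrong Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a short survey, this article determines how many stages of instruction are needed to learn an automaton when the only reinforcement is "right" or "wrong" and the instruction is arranged without knowledge of the automaton. The learner has an unclassified sample from an arbitrary unknown distribution and may have stimuli of its own making reinforced. It must then classify new stimuli from that distribution with small error. For finite automata one stage suffices: a list of strings spliced together from the sample, before any reinforcement, yields learning in polynomial time. The same holds for two-valued multiplicity automata, and hence for decision trees and sparse polynomials modulo 2. For automata whose stimuli are trees that can be evaluated with k registers, k stages suffice. With r ≤ k stages, the number of trials is a polynomial of degree O(k/r). Under a standard cryptographic assumption, the degree must grow linearly in k/r for every polynomial-time learner.

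There are two parts to what follows. Part I recalls Suppes' thesis that a realistic rate of learning requires a hierarchy, and reviews the later work that bears on it.

Part II gives one exact meaning to the height of a hierarchy. It is the number of stages of instruction, where only the stimuli of a later stage can be built from what an earlier stage has taught. In the terms of computational learning theory, this is the number of rounds of membership queries in distribution-free learning. In this sense the thesis is false for finite automata (Theorem 2). It is true for automata on trees, granted the cryptographic assumption, and the height required is proportional to the number of registers (Theorems 3 and 4).

## I. Survey of Earlier Results

### 1. Stimulus-response Theory and Hierarchies

Suppes (1969) showed that a stimulus-response model can be conditioned to become any finite automaton. The reinforcement in that theorem is determinate: the learner is shown the correct internal state after each letter. Suppes and Rottmayer (1974) studied nondeterminate reinforcement, which says only whether the final response was correct. Suppes (1989) carried this weaker kind of reinforcement over to register machines.

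His register model guesses whole programs, and his bound on its learning time is exponential in the length of the program. He saw two remedies. One is richer reinforcement. The other is a hierarchy of small tasks, each drawing on concepts already acquired. He also observed that determinate reinforcement is itself a very fine hierarchy.

Both remedies seem to need a teacher who knows the inside of the machine. A speaker who can judge sentences is not usually in that position. It is therefore natural to ask whether a hierarchy can be built without such knowledge, and how tall it has to be.

### 2. Examples and Informants

Classified random examples are not enough. Kearns and Valiant (1994) proved that predicting finite automata from them in polynomial time, under every distribution, would break the RSA cryptosystem. Positive results need further assumptions, such as a random automaton and uniformly random strings (Cheng, 2026).

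A teacher who knows the automaton can select a small sample that identifies it (Gold, 1978). Angluin (1987) dispensed with this knowledge by letting the learner put *membership queries* to an informant, that is, ask for the classification of strings of its own choosing. Her method has been extended to tree automata (Sakakibara, 1990), to multiplicity automata (see Beimel et al., 2000), and to multiplicity tree automata (Habrard & Oncina, 2006; Marušić & Worrell, 2015).

For general programs an informant does not help. I shall need the following result of Angluin and Kharitonov (1995).

**THEOREM 1** (Angluin and Kharitonov). *Assume that inverting RSA, factoring Blum integers, or recognizing quadratic residues is intractable. Then no algorithm, given classified examples and membership queries, predicts every Boolean formula of size at most s in ℓ variables, under every distribution, with error at most ε, in time polynomial in s, ℓ and 1/ε.*

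### 3. Stages of Instruction

The methods descended from Angluin's are sequential. The answers to one batch of questions expose a new state, and that state determines the next batch. For exact identification of an n-state automaton from membership and equivalence queries, Balcázar, Díaz, Gavaldà and Watanabe (1996) found that the optimal parallel time with polynomially many processors is of order n/log n.

Less is known about questions fixed in advance. They suffice for disjunctive normal forms under the uniform distribution (Feldman, 2007). Medvedev et al. (2026) relate them to the choice of a helpful training distribution. Under arbitrary distributions, questions that alter an example in only a few places do not help with automata (Bary-Weisberg, Daniely & Shalev-Shwartz, 2020). Rajaraman et al. (2026) analyze curricula for automata whose states can be observed. I know of no earlier polynomial-time, distribution-free method for finite automata with questions fixed in advance, and of no earlier connection between stages and registers.

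Several ingredients below are borrowed. Recombining the fragments of a text and asking about the results is the method of distributional learning, where it has been used for identification in the limit (Clark, Eyraud & Habrard, 2010; Yoshinaka, 2011). Nondeterministic machines made from classes of prefixes go back to Biermann and Feldman (1972). The step-by-step replacement of a prefix by a representative is used by Rivest and Schapire (1993).

## II. Learning Theory for Staged Instruction

### 1. Staged Learning Models

A *concept* is a function f from stimuli to the responses 0 and 1. Stimuli occur naturally according to a distribution D. The learner knows neither f nor D. It is given a bound n on the size of the automaton, a bound N on the size of the natural stimuli, and an error tolerance ε with 0 < ε ≤ 1/2.

**DEFINITION 1.** *An r-stage learning model is an algorithm, possibly probabilistic, that operates under the following axioms.*

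*Text Axiom*

T1. *The model receives a text, consisting of independent unclassified stimuli drawn from D.*

*Schedule Axioms*

S1. *There are r stages. At the start of each stage the model writes down a list of stimuli, which need not be natural ones.*

S2. *The list depends only on the text, on the model's random choices, and on the reinforcements of earlier stages.*

*Reinforcement Axiom*

R1. *Each listed stimulus is presented on one trial. The model responds and is told whether its response was right or wrong.*

*Transfer Axiom*

Tr1. *After the last stage the model responds, without further reinforcement, to a new stimulus drawn from D.*

*The model learns a class of concepts if, for every concept in the class and every admissible D, the overall probability that this last response is wrong is at most ε.*

Since there are two responses, one trial reveals the value of f. The order of trials within a stage is immaterial. When r = 1 the entire schedule is independent of the concept being taught.

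Both positive theorems rest on a standard counting argument, which I state once.

**LEMMA 1.** *Let each finite text determine a set of familiar stimuli and an integer rank between 0 and ρ. Suppose that neither decreases when a stimulus is appended, and that the rank increases when an unfamiliar stimulus is appended. For a random text of m stimuli:*

(i) *a new stimulus is unfamiliar with probability at most ρ/(m + 1);*

(ii) *if mε ≥ 2ρ, then with probability at least 1 − exp(−mε/8) the unfamiliar stimuli have D-probability at most ε.*

*Proof.* Let uᵢ be the D-probability of the stimuli that are unfamiliar after i draws. The uᵢ do not increase. At most ρ draws are unfamiliar when they arrive, so E(u₀ + ⋯ + uₘ) ≤ ρ. This gives (i).

For (ii), call draw i a success if it is unfamiliar or if uᵢ₋₁ ≤ ε. Given the past, each draw succeeds with probability at least ε. If uₘ > ε, there have been at most ρ ≤ mε/2 successes. Chernoff's bound gives this event probability at most exp(−mε/8). ∎

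### 2. Finite Automata without a Hierarchy

The schedule for finite automata is easily described. Cut the strings of the text at every point, and join every beginning to every ending.

**THEOREM 2.** *Deterministic finite automata with at most n states over an alphabet Σ are learned by a one-stage model, in polynomial time, under every distribution on strings of length at most N. The text has m = ⌈(|Σ| + 1)n/ε⌉ strings, and there are at most m²(N + 1)² trials. The model's final responses are those of a nondeterministic automaton with at most n states.*

*Proof.* Let P be the set of prefixes and S the set of suffixes of the strings in the text. Both contain the empty string. The list consists of all ps with p in P and s in S.

After the trials, put two prefixes p and p′ in the same class if f(ps) = f(p′s) for all s in S. Prefixes that lead to the same state of the target are in the same class, so there are at most n classes. These classes are the states of the learner's automaton.

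- The initial class is that of the empty string.
- Whenever pσ is in P, with σ a letter, there is a σ-transition from the class of p to the class of pσ.
- The class of p is accepting if f(p) = 1.

The model responds 1 to a string if some path for that string ends in an accepting class, and 0 otherwise.

Say that a string *separates* two states of the target if it is accepted from exactly one of them. Call a string x *familiar* if

(a) every transition that the target uses on x is also used on some string of the text, and

(b) any two states separated by a suffix of x are separated by a member of S.

Take as the rank of a text the number of transitions used, plus the number of blocks into which S divides the states. The rank is at most (|Σ| + 1)n, and an unfamiliar string increases it. By Lemma 1 a new string is familiar with probability at least 1 − ε.

Let x = σ₁⋯σₕ be familiar. I show that the learner's automaton has a path for x and that every such path gives the right response.

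By (a), for each i there is a prefix p that leads to the same target state as σ₁⋯σᵢ₋₁ and has pσᵢ in P. Since prefixes leading to the same state lie in the same class, the corresponding transitions join up into a path for x.

Now let c₀, …, cₕ be any path for x, and write xᵢ = σᵢ₊₁⋯σₕ. By (b), the value f(pxᵢ) is the same for all p in cᵢ. Call this value vᵢ. The i-th transition of the path comes from some p in cᵢ₋₁ with pσᵢ in cᵢ, so

vᵢ₋₁ = f(pσᵢxᵢ) = vᵢ.

Finally, v₀ = f(x), while vₕ = 1 exactly when cₕ is accepting. ∎

The learner's classes may confuse quite different states, and its paths may stray far from the true one. Removing these confusions is what takes the sequential methods so many stages. The proof shows that they can be left in place.

The schedule need not be drawn afresh for each concept.

**COROLLARY 1.** *For each distribution D on strings of length at most N, and each n ≥ 2 and ε, there is a single text of m = O(|Σ|n log n/ε) strings with the following property. For every automaton with at most n states, reinforcement on the resulting list leaves the model of Theorem 2 with error at most ε under D.*

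*Proof.* There are at most n^{|Σ|n}2ⁿ such concepts. Apply Lemma 1(ii) to each of them and add the probabilities of failure. ∎

### 3. Trees and Registers

I turn to stimuli with phrase structure. Each symbol of Σ now takes 0, 1 or 2 arguments, and a stimulus is a tree built from these symbols. Its size is its number of nodes. A string is a tree that does not branch.

**DEFINITION 2.** *The register number of a leaf is 1. A node with one daughter has the register number of that daughter. A node whose daughters have register numbers a and b has register number max(a, b) if a ≠ b, and a + 1 if a = b. The register number of a tree is that of its root.*

This is the number of registers needed to evaluate the tree from the leaves upward (Ershov, 1958), also known as its Strahler number. It equals 1 for strings and is at most log₂(N + 1) for trees of size N.

A *frame* is a tree in which one leaf is a blank, written □. The result of filling the blank of c with t is c[t].

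**DEFINITION 3.** *A concept f has dimension at most n over a field 𝔽 if each tree t can be assigned a vector ⟨t⟩ in 𝔽ⁿ so that the following hold.*

(i) *For each symbol σ, the vector ⟨σ(t₁, …, tₐ)⟩ is a multilinear function of ⟨t₁⟩, …, ⟨tₐ⟩.*

(ii) *f(t) is a linear function of ⟨t⟩.*

These are the two-valued concepts computed by multiplicity tree automata. A deterministic automaton with n states, working from the leaves upward, gives dimension at most n over any field: represent its states by the unit vectors.

By (i), every frame d determines a linear map ⟨d⟩ such that ⟨d[t]⟩ = ⟨d⟩⟨t⟩. I extend ⟨·⟩, f, and the formation of trees by linearity to formal linear combinations of trees.

Each frame c also defines a subordinate concept, t ↦ f(c[t]). A teacher who can judge only whole stimuli can still reinforce this concept, since it is enough to present t inside c. The hierarchy in the next theorem consists of at most n such concepts on each level, and the learner selects them itself.

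**THEOREM 3.** *Let 𝔽 be a fixed finite field or the rationals. Consider the two-valued concepts of dimension at most n over 𝔽, and all distributions on trees of size at most N and register number at most k, where k ≤ N is given.*

(i) *These concepts are learned by a k-stage model in time polynomial in |Σ|, n, N and 1/ε. The text has m = ⌈(n² + n)/ε⌉ trees, and each stage has at most |Σ|nm³N⁴ trials.*

(ii) *For 1 ≤ r ≤ k, they are learned by an r-stage model whose trials and time are bounded by (|Σ|nN/ε)^{O(k/r)}.*

*Proof.* A *segment* of a tree is a frame obtained by taking a subtree and replacing one of its own subtrees by the blank. The frame □ counts as a segment. Let P be the set of subtrees and E the set of segments of the trees in the text. Let P⁺ be the set of all trees σ(p₁, …, pₐ) with σ in Σ and the pᵢ in P. Then P ⊆ P⁺, and

|P| ≤ mN,  |E| ≤ mN²,  |P⁺| ≤ |Σ|m²N².

Call a tree *familiar* if the vector of each of its subtrees lies in the span of the ⟨p⟩ for p in P, and the map of each of its segments lies in the span of the ⟨d⟩ for d in E. The dimensions of the two spans add up to at most n + n². By Lemma 1, a new tree is familiar with probability at least 1 − ε. It therefore suffices to respond correctly to familiar trees.

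*The schedule.* Put C₁ = {□}. The list of stage j consists of the trees

c[d[u]],  with c in Cⱼ, d in E, u in P⁺.

The *candidates* for the next level are the frames

c[d[σ(p, □)]] and c[d[σ(□, p)]],  with c in Cⱼ, d in E, p in P, σ binary.

For each candidate c′, stage j has revealed the vector of values f(c′[p]), as p ranges over P. Each such value is a linear function of ⟨p⟩, so these vectors span a space of dimension at most n. Let Cⱼ₊₁ be a set of candidates whose vectors form a basis of that space. Thus |Cⱼ| ≤ n for all j, which gives the bound on trials. All listed trees have size O(kN).

For a tree or linear combination u, define its *profile* on level j by

πⱼ(u) = ( f(c[d[u]]) : c in Cⱼ, d in E ).

After stage j, the learner knows this profile for every linear combination of members of P⁺.

*The response rule.* I describe a procedure that is given j and a tree t of register number at most k − j + 1, and returns the values f(c[t]) for c in Cⱼ. With j = 1 it returns the response to t.

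Descend from the root of t to a leaf, always choosing a daughter of greatest register number. Let t₀, t₁, …, tₕ = t be the subtrees along this path, listed from the leaf upward. Then tᵢ = eᵢ[tᵢ₋₁], where eᵢ has one of the forms σ(□), σ(□, uᵢ), σ(uᵢ, □). By Definition 2, each side tree uᵢ has register number at most k − j. In particular, there are no side trees when j = k.

For each side tree, call the procedure on level j + 1. Using the values it returns, solve for a linear combination yᵢ of members of P such that

f(c[yᵢ]) = f(c[uᵢ]) for all c in Cⱼ₊₁.  (1)

Let eᵢ′ be eᵢ with yᵢ in place of uᵢ, and let eᵢ′ = eᵢ where there is no side tree. Next solve, simultaneously, for linear combinations z₀, …, zₕ of members of P such that

πⱼ(z₀) = πⱼ(t₀),  πⱼ(zᵢ) = πⱼ(eᵢ′[zᵢ₋₁]) for 1 ≤ i ≤ h.  (2)

This is a linear system. Its coefficients are known, because t₀ is in P⁺ and, for p in P, eᵢ′[p] is a combination of members of P⁺. Return the values f(c[zₕ]).

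If a system has no solution, or a returned value is neither 0 nor 1, the model abandons the computation and responds 0. There are at most N calls of the procedure. Only zeros and ones pass between calls, so the work is polynomial over the rationals as well.

*Correctness.* Let t be a subtree of a familiar tree. We use downward induction on j, and so may assume that the values returned for the side trees are correct.

By familiarity, ⟨uᵢ⟩ = ⟨y⟩ for some combination y of members of P. This y solves (1). If yᵢ is any solution, then f(c[yᵢ − y]) = 0 for all c in Cⱼ₊₁. By the choice of the basis, the same equation holds for every candidate c. This says that

πⱼ(eᵢ′[p]) = πⱼ(eᵢ[p]) for all p in P.

We may therefore replace eᵢ′ by eᵢ in (2).

The system (2) now has a solution, since by familiarity we can choose the zᵢ with ⟨zᵢ⟩ = ⟨tᵢ⟩. It remains to show that every solution gives the right answer.

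Let dᵢ be the segment above tᵢ, so that t = dᵢ[tᵢ], dᵢ₋₁ = dᵢ[eᵢ], and dₕ = □. The map ⟨dᵢ⟩ is a linear combination of maps of members of E. Hence two combinations with the same profile give the same value of f when placed in c[dᵢ], for any c in Cⱼ. From (2) we obtain

f(c[d₀[z₀]]) = f(c[d₀[t₀]]) = f(c[t]),

f(c[dᵢ[zᵢ]]) = f(c[dᵢ[eᵢ[zᵢ₋₁]]]) = f(c[dᵢ₋₁[zᵢ₋₁]]).

Thus f(c[zₕ]) = f(c[t]), and (i) is proved.

*Fewer stages.* Reinforcement affects the schedule only through the selection of Cⱼ₊₁ from the candidates. Put g = ⌈k/r⌉. In a single stage the learner can present the lists for g successive levels, retaining all candidates at each level, and make the selections afterward. Each level without selection multiplies the number of frames by at most 2|Σ|m²N³. This proves (ii). ∎

The case k = 1 reaches well beyond deterministic automata. The representations used in the next corollary are standard (see Beimel et al., 2000).

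**COROLLARY 2.** *Decision trees over Boolean variables, polynomials modulo 2, and unambiguous nondeterministic automata are learned in one stage under every distribution on strings of length at most N. The time is polynomial in N, 1/ε, the size of the alphabet, and the number of leaves, monomials or states, respectively.*

*Proof.* Work modulo 2. On strings of a fixed length ℓ, a conjunction of literals is recognized by an automaton with ℓ + 2 states. A decision tree is the sum of the conjunctions at its positive leaves, and a polynomial is the sum of its monomials. The dimension of a sum is at most the sum of the dimensions. For an unambiguous automaton, let ⟨t⟩ count the paths to each state. ∎

Counting derivations in the same way shows that Theorem 3 covers unambiguous context-free grammars in Chomsky normal form, provided the sentences come with their unlabeled brackets.

### 4. Necessity of Hierarchies

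One might suspect that the dependence on k in Theorem 3 is a defect of the method. With unlimited computation it would be, for one could have the text classified and search for a small automaton that fits it. A lower bound must therefore concern feasible learners, and I derive one from Theorem 1.

**THEOREM 4.** *Make the assumption of Theorem 1. Let c, r and k be fixed positive integers with*

k > (14c + 4)r.

*Then no polynomial-time r-stage model using at most (nN/ε)^c trials learns the deterministic n-state tree automata over a certain four-symbol alphabet, under all distributions on trees of size at most N and register number at most k. This remains true if the text comes already classified and is not counted among the trials.*

The idea is to bury a computation under layers of redundant voters. To see what one voter does, the learner must disturb many of its fellows. But the voters are mixed with guards that look exactly like them, and the failure of one guard silences the whole group. Each layer must be sorted out before the layers well below it can be observed.

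The use of repeated inputs follows Pitt and Warmuth (1990). Uncovering a random hidden structure a few layers at a time is a familiar form of argument for parallel algorithms (Karp, Upfal & Wigderson, 1988).

*Proof.* Suppose there were such a model. We use it to predict an unknown formula F, of size at most s in ℓ variables, from examples and membership queries. A *word* will mean an element of {0, 1}^ℓ.

By the theorems of Spira (1971) and Barrington (1989), F is computed by a branching program of width 5 whose length R is a fixed polynomial in s. Each instruction of the program reads one input bit. Let A(w¹, …, w^R) be the result when the i-th instruction reads its bit from the word wⁱ. Then A(w, …, w) = F(w).

*The stimuli.* Let b ≥ 20 be an integer to be chosen, and put q = 2^b. Take the complete 8b-ary tree of depth k − 1, with its root at depth 0, and call its nodes *sites*. A *filling* assigns one word w(v) to each internal site v. It assigns R words to each terminal site v, the first of which is called w(v).

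A filling is encoded with one leaf symbol, two unary symbols 0 and 1, and one binary symbol. For each site, form an unbranched chain that spells, from the leaf upward, a fixed-length name of the site followed by its word or words. For an internal site, join to this chain the encodings of its children, one after another, using the binary symbol.

Each layer of sites raises the register number by one. All fillings therefore have register number k, and they have a common size

N = O((8b)^{k−1}(Rℓ + k log b)).

Choose the least b ≥ 20 for which q ≥ max(N, 2/ε). Since k is fixed, q is polynomial in s, ℓ and 1/ε. Let T(w) be the filling in which every word is w. The natural stimuli are the T(w), with w drawn from the distribution of examples for F.

*The automaton.* Give the sites independent random *secrets*. Every site v has a uniformly random linear map hᵥ from words to {0, 1}^b, with arithmetic modulo 2. Two different words have the same image with probability 1/q. Every internal site also has a uniformly random division of its children into 4b *guards* and 4b *voters*.

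Given a filling, we evaluate it from the bottom up.

- A terminal site v is *sound* if hᵥ takes the same value on all its words. Its *value* is A applied to those words.
- A child u of v *passes* if u is sound and hᵥ(w(u)) = hᵥ(w(v)). Otherwise it *fails*.
- An internal site is *sound* if all its guards pass. Its *value* is 1 if more than 2b of its voters both pass and have value 1. Otherwise its value is 0.

Let f be 1 on the encodings of fillings whose root is sound and has value 1, and 0 on all other trees. Whatever the secrets, f(T(w)) = F(w).

For fixed secrets, a deterministic tree automaton computes f. After reading a name it knows the site v. It then keeps its position in the encoding, the images of w(v) under the maps of v and of the parent of v, and one bit for soundness. At an internal site it also keeps a count of votes. At a terminal site it keeps the image of the current word and the state of the branching program. The images can be accumulated letter by letter, because the maps are linear. Malformed trees lead to a rejecting state. In all, at most 16bNq³ + 1 ≤ q⁵ states are needed, and we set n = q⁵.

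*Open sites.* Call a terminal site *suspect* if its words are not all equal. Call an internal site v *suspect* if at least 2b of its voters u either fail, or have w(u) ≠ w(v), or are themselves suspect. By induction,

a site v that is not suspect has value F(w(v)).  (3)

Indeed, at an internal site that is not suspect, at least 2b + 1 of the 4b voters pass and have that value.

Call a site *open* if it is both sound and suspect. For a fixed filling, whether a site is open depends only on the secrets in its own subtree. I claim that, for any fixed filling and any chain v₁, …, vⱼ in which each site is a child of the preceding one,

Prob(v₁, …, vⱼ are all open) ≤ q^{−j/2}.  (4)

It suffices to show that each site v is open with probability at most q^{−1/2}, and that for internal v this bound holds conditionally on all the secrets in the subtree of any one child u₀. Then (4) follows by conditioning from the bottom of the chain upward.

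We use induction on the height of v. A terminal site is open with probability at most 1/q. If an internal site v is open, at least one of three events occurs.

(a) Some child u has w(u) ≠ w(v) but hᵥ(w(u)) = hᵥ(w(v)).

(b) At least b children fail, and every child that fails is a voter.

(c) At least b children other than u₀ are open.

To see this, suppose that (a) and (b) are both false. Since v is sound, no guard fails, so fewer than b children fail. Of the 2b voters that make v suspect, at least b + 1 therefore pass. Since (a) is false, they carry the word w(v). They must then be suspect, and hence open, which gives (c).

Event (a) has conditional probability at most 8b/q. The set of failing children is independent of the division at v, so (b) has conditional probability at most 2^{−b} = 1/q. Different children have independent secrets, so by induction (c) has conditional probability at most 2^{8b}q^{−b/2} ≤ 1/q. The total is at most (8b + 2)/q, which is less than q^{−1/2} for b ≥ 20. This proves (4).

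*Truncation.* For j ≤ k − 1, define fⱼ in the same way as f, except that every site v at depth j is given the value F(w(v)). We need three facts about fⱼ.

First, anyone who knows the secrets can compute fⱼ with membership queries to F. The branching program is not needed.

Second, call a site *active* if it is reached from the root through voters only. Let Gⱼ consist of all secrets outside the subtrees of the active sites of depth j + 1. The function fⱼ depends only on F and Gⱼ, since soundness is inherited through guards alone. The collections Gⱼ increase with j. Given Gⱼ, the active sites of depth j + 1 are determined, and the secrets in their subtrees keep their original independent distributions.

Third, if fⱼ and f differ on a filling, there is a chain of active open sites from the root down to depth j. For the root must be sound, and its values under the two evaluations must differ. Statement (3) holds for both evaluations at depths up to j, so any such site whose two values differ is suspect. If its depth is less than j, it has a passing voter whose two values differ. That voter is sound, and we continue from it.

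*The simulation.* Put Δ = 14c + 4, so that rΔ ≤ k − 1. Choose the secrets and run the supposed model with parameters n, N and ε/2. Convert each classified example (w, F(w)) into (T(w), F(w)) to supply its text. Reinforce the trials of stage i according to f_{iΔ}. Stop the model if it exceeds its bounds on time or trials. To predict F(w), give the model's response to T(w). All this takes polynomial time.

The list of stage i is determined by the text, the model's random choices, and G_{(i−1)Δ}. Condition on these. A listed stimulus is reinforced differently from f only if it encodes a filling with a chain of Δ active open sites, running from depth (i − 1)Δ + 1 to depth iΔ.

Every such chain lies in the subtree of an active site of depth (i − 1)Δ + 1, where the secrets are unaffected by the conditioning. A chain is determined by its last site, so there are at most N ≤ q of them. By (4), the stimulus is wrongly reinforced with probability at most q^{1−Δ/2}.

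There are at most (2nN/ε)^c ≤ q^{7c} trials. The probability that any of them is wrongly reinforced is therefore at most

q^{7c+1−Δ/2} = 1/q ≤ ε/2.

If none is, the simulation coincides with a genuine run of the model on f with the same text and random choices. For every choice of secrets, the genuine run errs with probability at most ε/2. We have thus predicted F with error at most ε in polynomial time, contrary to Theorem 1. ∎

### 5. Scope of the Results

For instruction arranged without knowledge of the machine, there are three cases. Finite automata need no hierarchy. Automata on trees of register number k need a hierarchy of height proportional to k, if the learner is to be feasible and the trials are to be bounded by a polynomial of degree independent of k. For general programs no height suffices, by Theorem 1. The two negative statements depend on the cryptographic assumption. In the first two cases, the number of internal states has no bearing on the height. What matters is the depth to which the stimuli embed one substantial phrase within another.

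These conclusions have definite limits. The criterion of learning is small error on natural stimuli, which is weaker than exact identification. The teacher must be willing to judge spliced stimuli that might never occur naturally. The tree structure is given to the learner. Theorem 4 says nothing against a teacher who knows the automaton and designs the lessons accordingly. Finally, acquisition in these models is simple rote conditioning, but the rule of transfer is a computation, and I do not claim that it follows from the stimulus-sampling axioms of 1969.

The polynomials are also too large to be read as estimates of human learning time. They do suggest an experimental contrast. For finite-state material, a fixed list that recombines the same fragments in many ways can in principle replace a graded sequence of lessons. For deeply embedded material, Theorem 4 indicates that there are tasks for which no short list of any kind, prepared in ignorance of the concept, can do so.
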